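# 1 String Kernels in Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

This chapter shows that substring kernels can be estimated without storing the strings, their suffix trees, or even the window being read. For any nonnegative length dependent weights, one pass over a string with $\varepsilon^{-2}\log^{O(1)}n$ bits of memory produces a summary, and two summaries determine the normalized kernel to within $\varepsilon$. The dependence on $\varepsilon$ is optimal.

The same amount of memory holds and evaluates a trained classifier, however many support vectors it has. We also prove two limitations. Estimating kernel distances with relative error, and estimating subtree kernels, can both require linear memory.

## 1.1 Introduction

Vishwanathan and Smola (2004) compare two strings by the kernel

$$k(x,y)=\sum_s w_{|s|}\,\mathtt{num}_s(x)\,\mathtt{num}_s(y),\tag{1.1}$$

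where $\mathtt{num}_s(x)$ is the number of occurrences of $s$ in $x$. They evaluate (1.1), and classifiers built from it, in linear time. As they point out, the price is a suffix tree as large as the data. We ask how much of this memory is needed if a small error is acceptable.

Earlier work has shrunk either the index or the feature vector. Teo and Vishwanathan (2006) use suffix arrays, and Belazzougui and Cunial (2015) use the Burrows–Wheeler transform. Both need linear memory. Hash kernels (Shi et al., 2009; Draief et al., 2018) and streaming $k$-mer counters (Sivadasan et al., 2016) have short outputs, but they hash every window and therefore keep the current window. For substrings of length $\ell$ this costs $\ell$ characters, and when all lengths carry weight it costs the whole string. Becker et al. (2024) meet the same obstacle when estimating substring complexity, for which they obtain space about $\sqrt n$. To our knowledge, no one-pass algorithm with sublinear memory was known for (1.1) with general weights, even for $k(x,x)$.

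We achieve error $\varepsilon\sqrt{k(x,x)k(y,y)}$ with $\varepsilon^{-2}\log^{O(1)}n$ bits, for all weights and all strings of length at most $n$. Up to logarithmic factors, comparing all substrings thus takes no more memory than comparing single characters. We also show that the hashed feature vectors of earlier methods cannot be computed in this space, whatever hash functions are used.

The idea is the following. To identify a window we must have marked its first position, and we can afford only a few marks. We therefore thin out the marks as the text arrives. Roughly, whenever the period of the text following a mark doubles, we toss a coin determined by that text. Windows with a common prefix then survive or die together. This does little harm, because a prefix of period $q$ accounts for only an $O(1/q)$ share of the repetitions among nearby windows. Distant repetitions are counted by pattern matchers attached to the surviving windows, and an unbiased elimination rule keeps the matchers few.

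Several ingredients are borrowed.

- Storing prefix matches as arithmetic progressions comes from streaming pattern matching (Porat and Porat, 2009; Breslauer and Galil, 2014; Clifford et al., 2015). Sampling positions by content, with care for periodic regions, underlies synchronizing sets (Kempa and Kociumaka, 2019).
- Counting the later occurrences of a sampled item is due to Alon et al. (1999). We also use frequency classes (Indyk and Woodruff, 2005) and coordinated sampling for inner products (see Daliri et al., 2024).
- The closest relative of our counting stage is the sample-and-hold algorithm of Jayaram et al. (2024), which groups counters by age and receives each item explicitly. We group counters by value, as in multi-queue caching, and eliminate them by the Russian roulette of Monte Carlo simulation.

**Outline of the Chapter** Section 1.2 fixes the model. Section 1.3 contains the main construction, which handles one substring length. Section 1.4 extends it to arbitrary length dependent weights, and Section 1.5 to prediction. Lower bounds follow in Section 1.6 and a discussion in Section 1.7.

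## 1.2 Kernels and Streams

### 1.2.1 String Kernels

We write $x[i:j]$ for the substring from position $i$ to position $j$. A *window* is a substring of length $\ell$. The *spectrum* $\phi_\ell(x)$ is the vector of the counts $\mathtt{num}_s(x)$ with $|s|=\ell$, and $k_\ell(x,y)=\langle\phi_\ell(x),\phi_\ell(y)\rangle$ is the spectrum kernel. Thus $k=\sum_{\ell\ge1}w_\ell k_\ell$, where $w_\ell\ge0$. The partial sums $\omega_j=w_1+\dots+w_j$ are available read-only.

Throughout, $n$ is a sufficiently large power of two that bounds the string lengths, the alphabet size and $1/\varepsilon$. The notation $\tilde O$ hides factors $\log^{O(1)}n$, with constants independent of the weights. An event is *negligible* if its probability can be made at most $n^{-c}$ for any fixed $c$.

### 1.2.2 Summaries

A *summary* is computed in one left-to-right pass over one string. Different strings are processed separately. They share a random seed, which counts towards the memory, and otherwise use independent random bits.

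Strings are represented by their length and their fingerprint (Karp and Rabin, 1987). This takes $O(\log n)$ bits, and any two of the fingerprints of $u$, $v$ and $uv$ determine the third. A collision among $n^{O(1)}$ fixed strings is negligible, so we condition on there being none among the substrings of the inputs.

A procedure *estimates $z$ at scale $\sigma$* if, outside a negligible event, its output equals a random variable with mean $z$ and second moment $\tilde O(\sigma^2)$. A sum of $\tilde O(1)$ such estimates, independent or not, estimates the sum at the same scale. A median of means of $\tilde O(\varepsilon^{-2})$ independent copies has error at most $\varepsilon\sigma$ outside a negligible event.

We analyze each procedure without a memory limit and show that exceeding the claimed limit is negligible. An implementation abandons any run that exceeds it.

## 1.3 Periods and Sampling

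In this section $\ell$ is fixed, and $F=k_\ell(x,x)$.

### 1.3.1 Definition

Let $\mathtt{per}(u)\le|u|$ be the least period of $u$. We use three standard facts.

- **(P1)** Distinct occurrences of $u$ start at least $\mathtt{per}(u)$ apart. If $u$ lies in a string with period $d$, then $\mathtt{per}(u)\le d$.
- **(P2)** If two stretches of a string have periods $d$ and $d'$ and overlap in at least $d+d'$ positions, their union has period $\gcd(d,d')$ (Fine and Wilf, 1965).
- **(P3)** The occurrences of $u$ that start within $|u|+1$ consecutive positions form an arithmetic progression (see Breslauer and Galil, 2014).

We need a substitute for the period that is easy to compute in a stream. Let $|u|=L$, and let $0=o_1<\dots<o_m$ be the offsets at which $u[1:\lceil L/2\rceil]$ occurs in $u$. Put $o_{m+1}=\lfloor L/2\rfloor+1$ and

$$\mathtt{gap}(u)=\max_{i\le m}\,(o_{i+1}-o_i).$$

**Lemma 1.1**

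1. $\mathtt{gap}(u)\le\mathtt{per}(u)$.
2. Fix a string $z$, integers $L,q\ge1$ and a range of $L+1$ consecutive positions. There are six intervals of $q$ positions each with the following property. Every substring of length $L$ and gap at most $q$ that starts in the range has an occurrence starting in one of these intervals.

**Proof** **Claim 1** Every multiple of $\mathtt{per}(u)$ up to $\lfloor L/2\rfloor$ is an offset.

**Claim 2** If $L<6q$, six intervals cover the range. Otherwise, let $u$ be such a substring. It has at least two offsets, and by (P3) they have a common difference $d\le q$. Since $o_m\ge\lfloor L/2\rfloor+1-q$, the first $L+1-q$ characters of $u$ have period $d$.

Split the range into two parts of diameter at most $L/2$. In one part, let $i$ and $i'$ be the first and last starts of such substrings. Their periodic stretches overlap in at least $L/2+1-q\ge2q$ positions. By (P2), $z[i:i'+L-q]$ has a period of at most $q$. A substring of length $L$ starting in $[i,i'-q+1]$ lies inside this stretch, so it also starts somewhere in $[i,i+q-1]$. The remaining starts lie in $[i'-q+1,i']$. Two intervals per part therefore suffice. ■

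### 1.3.2 Repeated Windows

Divide the window positions of $x$ into consecutive groups of $\ell$, the last possibly smaller. The substring spanned by group $e$ is called *chunk $e$*. It has at most $2\ell-1$ characters, and chunks whose indices have the same parity are disjoint. Let $c_e(s)$ be the number of occurrences of the window $s$ in chunk $e$.

**Lemma 1.2**
For every $u$ with $1\le|u|\le\ell$,

$$\sum_e\ \sum_{s\text{ with prefix }u}c_e(s)^2\le\frac{4F}{\mathtt{per}(u)}+1.$$

**Proof** Put $q=\mathtt{per}(u)$. Consider a chunk $z$ with windows $s_1,\dots,s_h$, and let $F_e=\sum_sc_e(s)^2\ge h$. For $d\ge0$ let $I_d=\{i\le h-d:s_i=s_{i+d}\}$. Then $F_e=|I_0|+2\sum_{d\ge1}|I_d|$.

Membership of $i$ in $I_d$ means that $z[j]=z[j+d]$ for $i\le j<i+\ell$. Any two of these ranges overlap, so $I_d$ is an interval. By (P1) it contains at most $1+|I_d|/q$ starts of $u$.

Call $d\ge1$ *active* if $I_d$ contains a start $i$ of $u$. Then $z[i:i+d+\ell-1]$ has period $d$, so $d\ge q$. Let $d\ne d'$ be active, with starts $i\ge i'$. Because $i+d\le\ell$, the two stretches overlap in

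$$\min(d+\ell,\ i'+d'+\ell-i)\ge d+d'$$

positions. By (P2) and (P1), $|d-d'|\ge\gcd(d,d')\ge q$. Hence at most $h/q$ values are active.

The chunk therefore contributes at most $1+2h/q+F_e/q\le1+3F_e/q$. For every chunk but the last, $F_e\ge\ell\ge q$, and this is at most $4F_e/q$. Finally, $\sum_eF_e\le F$. ■

### 1.3.3 Sampling Windows

The *checkpoints* are the lengths obtained from $\ell$ by repeatedly halving and rounding up, including $\ell$ and $1$. For a string $s$ of length $\ell$ and $j\ge1$, let $\mathtt{key}_j(s)$ be the shortest prefix of checkpoint length whose gap is at least $2^j$. If there is none, let $\mathtt{key}_j(s)=s$.

*Coin $j$* is a $\nu$-wise independent hash function $H_j$ from fingerprints to unbiased bits, where $\nu$ is a large multiple of $\log n$. Different coins are independent. We say that $s$ *passes* coin $j$ if $H_j(\mathtt{key}_j(s))=0$.

One inequality controls all the correlations we shall meet. Take a finite family of objects with keys, and let $S$ consist of those that pass coins $t+1,\dots,t+a$. Let $K_j(s)$ be the set of objects with the same $\mathtt{key}_{t+j}$ as $s$. For a nonnegative measure $m$ of total mass $|m|$, and a set $A$ of fewer than $\nu$ objects,

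$$\mathbb E[m(S)\mid A\subseteq S]\le2^{-a}\Big(|m|+\sum_{s\in A}\sum_{j=1}^a2^j\,m(K_j(s))\Big).\tag{1.2}$$

To see this, fix an object and let $j\le a$ be the largest index for which it shares $\mathtt{key}_{t+j}$ with a member of $A$. Put $j=0$ if there is none. Its last $a-j$ tosses are independent of the condition, so it lies in $S$ with conditional probability at most $2^{j-a}$.

**Lemma 1.3**
Given coins $1,\dots,J$ with $J=O(\log n)$, one pass over chunk $e$ produces a list of windows $s$, each with $c_e(s)$ and the fingerprints of its checkpoint prefixes, such that:

1. Every listed window passes all $J$ coins. Conversely, a window $s$ of the chunk that passes them is listed if $\mathtt{per}(s)\le2^J$, or if the chunk has at most $2^J$ window positions.
2. Outside a negligible event, the memory used and the length of the list are $\tilde O(1)$.

**Proof** Let $z$ be the chunk. We keep a table of positions for each checkpoint $L$, grouped by the fingerprint of $z[i:i+L-1]$. Every position of $z$ is tested at checkpoint $1$ when it is read. A position $i$ stays in its table until $u=z[i:i+L-1]$ has been read for the next checkpoint $L$. It is then removed and tested at $L$. After each character, the tests are performed in increasing order of $L$. Positions in table $\ell$ stay until the end.

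A test computes $\mathtt{gap}(u)$ and tosses those coins whose key is now known to be $u$. At $L=\ell$ these are all the remaining coins. There are three outcomes:

- If a toss fails, $i$ is discarded.
- Otherwise, if $\mathtt{gap}(u)\le2^J$, then $i$ enters table $L$.
- Otherwise $i$ has passed all $J$ coins. It goes on a side list if $i\le2^J$, and is discarded if not.

By induction, entry into a table depends only on the string $u$. So when $i$ is tested at $L\ge2$, its group in the previous table contains all occurrences of $u[1:\lceil L/2\rceil]$ inside $u$. This gives $\mathtt{gap}(u)$.

The members of table $L$ always lie within $L+1$ consecutive positions. By (P3) each group is an arithmetic progression, and the same string separates any two consecutive members. We store the progression, the fingerprint of that string, and the fingerprint of the text before the first member. We also store the fingerprints and gaps of the group's checkpoint prefixes. With the running fingerprint of $z$, this supports insertion, removal and testing in $\tilde O(1)$ bits per group. Positions on the side list record their later checkpoint fingerprints individually.

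We output the groups of table $\ell$ with their sizes. If the chunk has at most $2^J$ window positions, we add the completed windows of the side list with their multiplicities.

**Claim 1** If $\mathtt{per}(s)\le2^J$, every prefix of $s$ has gap at most $2^J$ by Lemma 1.1. If $s$ also passes the coins, all its occurrences reach table $\ell$. If the chunk has at most $2^J$ window positions, a window is discarded only when it fails a toss. In both cases the reported counts are exact.

**Claim 2** For $0\le j\le J$, call a position *$j$-ripe* if some substring of checkpoint length starting there has gap at least $2^j$. The text at such a position determines keys $1,\dots,j$. Fix an interval of $2^j$ positions, and let $X$ count its $j$-ripe positions that pass coins $1,\dots,j$.

For $j'\le j$, key number $j'$ of a $j$-ripe position has period at least $2^{j'}$. By (P1), at most $2^{j-j'}$ positions of the interval share it. Hence (1.2) gives $\mathbb E[X\mid A\subseteq S]\le1+j|A|$, and so $\mathbb EX^\nu\le(1+j\nu)^\nu$. By Markov's inequality, $X\le2(1+J\nu)$ except with probability $2^{-\nu}$. Outside a negligible event, this holds for all $j$ and all intervals.

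Taking $j=J$ bounds the side list. Now consider, at any moment, the groups of one table whose gaps lie in $[2^j,2^{j+1})$. By Lemma 1.1, their strings all have occurrences starting in twelve intervals of $2^j$ positions. These starts are distinct, are $j$-ripe, and pass coins $1,\dots,j$. Each table therefore has at most $24(J+1)(1+J\nu)$ groups. ■

Suppose the checkpoint fingerprints of a window $s$ are known. If the test is replaced by a comparison with them, the procedure computes $c_e(s)$ with one group per table. This is the pattern matcher of Porat and Porat (2009).

### 1.3.4 Counting Sampled Windows

We split the spectrum into $\tilde O(1)$ vectors. A *layer* consists of a parity and two powers of two $C,T\le n$. A *visit* of $s$ is a pair $(e,s)$ such that $e$ has the given parity and $C$ appears in the binary expansion of $c_e(s)$. Let $N_s$ be the number of visits of $s$. The *rank* of a visit $(e,s)$ is the number of visits $(e',s)$ with $e'\ge e$. Define

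$$g_s=C\cdot\#\{\text{visits of }s\text{ with rank in }[T,2T)\}.$$

The vectors $g$ of all the layers sum to $\phi_\ell(x)$. The support of $g$ is $U=\{s:N_s\ge T\}$.

Let $G$ be a power of two with $\max(F,1)\le G\le n^2$. Define $\theta$, $J$ and $\mu$ by

$$\theta=\frac{(CT)^2}{G},\qquad2^J=\frac{8T}{\theta},\qquad\mu(s)=\frac{C^2N_s\min(N_s,T)}{G}.$$

Since $CN_s\le\mathtt{num}_s(x)$, a layer with $\theta>1$ has $g=0$. We ignore such layers.

**Lemma 1.4**

1. $\sum_s\mu(s)\le1$ and $\sum_s\mu(s)^2\le\theta$. Moreover $\mu\ge\theta$ on $U$, so $|U|\le1/\theta$.
2. The windows with prefix $u$ have $\mu$-mass at most $4T/\mathtt{per}(u)+\theta$.
3. Either $\mathtt{per}(s)\le2^J$ for all $s\in U$, or $x$ has at most $2^J$ window positions.

**Proof** Claim 1 follows from $\sum_sC^2N_s^2\le F\le G$. Claim 2 follows from $C^2N_s\le\sum_ec_e(s)^2$, Lemma 1.2 and $T/G\le\theta$.

For Claim 3, let $s\in U$. Lemma 1.2 with $u=s$ gives $C^2T\le4F/\mathtt{per}(s)+1$. If $C^2T\ge2$, this yields $\mathtt{per}(s)\le8G/(C^2T)=2^J$. Otherwise $C=T=1$, and the number of window positions is at most $F\le8G=2^J$. ■

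Choose integers $a,t\ge0$ with $2^a\le1/\theta$ and $t+a\le J$. Coins $t+1,\dots,t+a$ are taken from the shared seed, and $S$ is the set of strings that pass them. We write $\mathbb E_S$ for expectation conditional on these coins.

**Lemma 1.5**
One pass over $x$ produces a random vector $\hat g$, supported in $S\cap\operatorname{supp}g$, such that for all $s\in S$

$$\mathbb E_S\,\hat g_s=g_s,\qquad\mathbb E_S\,\hat g_s^2\le O(\log n)\,G\,\big(2^{-a}+\mu(S)\big).\tag{1.3}$$

Outside a negligible event it uses $\tilde O(1)$ bits.

**Proof** For each chunk of the given parity, draw the other $J-a$ coins afresh and apply Lemma 1.3. A window passes the fresh coins with probability

$$p=2^{a-J}=\frac{2^a\theta}{8T}\le\frac1T.$$

For each listed $s$ such that $(e,s)$ is a visit, create a *token* with count $1$ and *stake* $1$. Only windows in $S$ that pass the fresh coins receive tokens. For $s\in S\cap U$, passing them is also sufficient, by Claim 3 of Lemma 1.4. In later chunks of the same parity, the token runs a matcher for $s$ and increments its count at each visit.

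A token whose count lies in $[2^j,2^{j+1})$ sits in *queue $j$*, for $2^j\le T$. It is retired when its count reaches $2T$. Each queue is ordered by time of entry into that queue, and then by chunk of origin. One token is *behind* another if it is later in this order and comes from a different chunk.

Let $M$ be a large power of $n$. After each chunk, once counts are updated and new tokens are created, sweep every queue from back to front. For the current token, let $W$ be its stake, and let $B$ be the smaller of $M$ and the total stake behind it. If $B\ge2W$, let $W^+$ be the largest power of two not exceeding $B$. With probability $W/W^+$ raise the stake to $W^+$. Otherwise set the stake to zero and delete the token.

At the end, $\hat g_s$ is $C/p$ times the total stake of the tokens for $s$ with count in $[T,2T)$.

**Stakes.** Fix all the coins, and hence the set of tokens. Give a token stake $1$ before its creation, and freeze its stake on retirement. Each gamble is fair and changes only one stake. Thus every stake is a martingale, and so is the product of the stakes of two different tokens. The final stakes therefore have mean $1$ and are uncorrelated.

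Call $\pi'$ a *rival* of a token $\pi$ if it would at some time be behind $\pi$ were no token deleted. Suppose $\pi$ has $\rho$ rivals. The stake of $\pi$ times the total stake of its rivals is a nonnegative martingale with mean $\rho$. For $\lambda>1$, let $\tau$ be the first time that the stake of $\pi$ is at least $\lambda$. At that time its rivals hold at least $\lambda$. By optional stopping, the final stake $W$ of $\pi$ satisfies

$$\mathbb E[W;\,W\ge\lambda]\le\mathbb E[W_\tau;\,\tau<\infty]\le\rho/\lambda.$$

Since $W\le M$, we obtain

$$\operatorname{Var}W=\int_0^M\mathbb E[W;\,W\ge\lambda]\,d\lambda-1\le\rho\ln M.\tag{1.4}$$

**Moments.** Now fix only the shared coins, and let $s\in S\cap U$. Its $g_s/C\le T$ visits of rank in $[T,2T)$ lie in different chunks. The number of them that receive tokens is therefore binomial, with mean $pg_s/C$ and second moment at most $2Tp$. This gives $\mathbb E_S\,\hat g_s=g_s$.

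The times that the token of a visit would spend in each queue are determined by $x$. At most $\sum_{s'\in S,\,N_{s'}\ge2^j}N_{s'}$ visits of windows in $S$ could ever enter queue $j$. When one of them enters, at most $2^j$ visits of $s$ could be there, since these have distinct counts. Two visits from different chunks both receive tokens with probability at most $p^2$. So the expected number of pairs consisting of a token for $s$ and one of its rivals is at most

$$p^2\sum_{2^j\le T}2^j\sum_{s'\in S,\ N_{s'}\ge2^j}N_{s'}\le2p^2\sum_{s'\in S}N_{s'}\min(N_{s'},T)=\frac{2p^2G\mu(S)}{C^2}.$$

Together with (1.4), this gives

$$\mathbb E_S\,\hat g_s^2\le\frac{2C^2T}{p}+2G\mu(S)\ln M=16\,G\,2^{-a}+2G\mu(S)\ln M.$$

**Memory.** The total stake is a nonnegative martingale that starts at no more than $n$. It reaches $M$ with probability at most $n/M$, which is negligible. If it does not, then after each sweep every token has less than twice its own stake behind it.

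Consider the tokens of one queue that have a given stake. At most one of them is behind the frontmost. The others come from the same chunk as the frontmost, and Lemma 1.3 bounds their number by $\tilde O(1)$. There are $O(\log n)$ queues and $O(\log n)$ possible stakes. ■

### 1.3.5 Kernel Computation in Small Memory

It remains to multiply two sampled vectors. The shared coins will be the last $a$ coins of one side, and only that side needs the bound of Lemma 1.2.

**Lemma 1.6**
In Lemma 1.5, let $t+a=J$. Let $g'$ be a vector with $|U\cap\operatorname{supp}g'|\le2^{a+1}$. Let $\mu'\ge0$ satisfy $\sum_s\mu'(s)\le1$ and $\sum_s\mu'(s)^2\le2^{-a}$. Suppose that $\hat g'$ is supported in $S\cap\operatorname{supp}g'$, satisfies (1.3) with $g',G',\mu'$, and is independent of $\hat g$ given the shared coins. Then

$$Z=2^a\langle\hat g,\hat g'\rangle$$

has mean $\langle g,g'\rangle$ and second moment $\tilde O(GG')$.

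**Proof** The mean is correct because each $s$ lies in $S$ with probability $2^{-a}$. Put

$$V=U\cap\operatorname{supp}g',\quad X=|S\cap V|,\quad Y=2^a\mu(S),\quad Y'=2^a\mu'(S).$$

By Cauchy–Schwarz and (1.3),

$$\mathbb E_SZ^2\le4^aX\sum_{s\in S\cap V}\mathbb E_S\,\hat g_s^2\ \mathbb E_S\,\hat g_s'^2\le O(\log^2n)\,GG'\,X^2(1+Y)(1+Y').\tag{1.5}$$

For $1\le j\le a$, the class $K_j(s)$ is either $\{s\}$ or has a common prefix of period at least $2^{t+j}=2^{j-a}\cdot8T/\theta$. In the second case, Lemma 1.4 bounds its $\mu$-mass by $2^{a-j+1}\theta$. Recall that $\mu\ge\theta$ on $V$ and that $2^a\theta\le1$. In both cases, then,

$$|K_j(s)\cap V|\le2^{a-j+1},\qquad\mu(K_j(s))\le\mu(s)+2^{1-j}.$$

Substituting into (1.2) gives, for $|A|\le3$,

$$\mathbb E[X\mid A\subseteq S]\le2+6a,\qquad\mathbb E[Y\mid s\in S]\le1+2a+2^{a+1}\mu(s).$$

By Cauchy–Schwarz, $\sum_s\mu(s)\mu'(s)\le2^{-a}$. Hence

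$$\mathbb E\,YY'=\sum_s\mu'(s)\,\mathbb E[Y\mid s\in S]\le3+2a.$$

Also $\mathbb EY\le1$ and $\mathbb EY'\le1$, so $\mathbb E(1+Y)(1+Y')\le6+2a$.

The product $(1+Y)(1+Y')$ is a nonnegative combination of indicators of events $A\subseteq S$ with $|A|\le2$. After multiplication by $X$, the same is true with $|A|\le3$. Each of the two factors $X$ in (1.5) therefore raises the expectation by a factor of at most $2+6a$. Since $a=O(\log n)$, the lemma follows. ■

**Theorem 1.7**
For every $\ell$ there are summaries, computable with $\tilde O(1)$ bits and $\tilde O(1)$ time per character, from which $k_\ell(x,y)$ can be estimated at scale $\sqrt{k_\ell(x,x)k_\ell(y,y)}$.

**Proof** If either string is shorter than $\ell$, the answer is zero. Otherwise let primes denote the quantities belonging to $y$. On each string, run Lemma 1.5 for every layer, every power of two $G\le n^2$, and all permitted $a$ and $t$. These are $\tilde O(1)$ runs, and each update takes time polynomial in the memory.

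Suppose first that bounds $G\ge F$ and $G'\ge F'$ are known. For a layer of $x$ and a layer of $y$, take the runs with

$$2^a=\min(1/\theta,1/\theta'),\qquad t=\min(J,J')-a.$$

These parameters are permitted on both sides. By Lemma 1.4, Lemma 1.6 applies, with the side of smaller $J$ in the role of $g$. Summing over all pairs of layers estimates $k_\ell(x,y)$ at scale $\sqrt{GG'}$.

To find $G$, use $\tilde O(1)$ further independent seeds, and process $x$ twice with each. Apply the previous paragraph with $y=x$ and take a median of means. Outside a negligible event, this gives for each candidate $G\ge F$ a number $\hat F_G$ within $G/8$ of $F$.

Examine $G=n^2,n^2/2,\dots$ and stop at the first candidate with $\hat F_G\ge3G/8$. We stop no later than the candidate in $[F,2F)$, and at the stopping point $F\ge G/4$. Thus $F\le G\le4F$. Find $G'$ in the same way. These choices are independent of the main runs, so the final estimate remains unbiased. ■

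## 1.4 Length Dependent Weights

Adding up the spectrum kernels one at a time would take $n$ summaries. Monotonicity lets us use far fewer. In this section the length of each string is announced before it is read.

**Theorem 1.8**
For any weights $w_\ell\ge0$ there are summaries, computable with $\tilde O(\varepsilon^{-2})$ bits and $\tilde O(\varepsilon^{-2})$ time per character, with the following property. For any $x$ and $y$, outside a negligible event, their summaries yield a number $\hat k$ with

$$|\hat k-k(x,y)|\le\varepsilon\sqrt{k(x,x)\,k(y,y)}.$$

**Proof** Put $\sigma=\sqrt{k(x,x)k(y,y)}$. For $\rho>0$ let $\ell(\rho)$ be the least $\ell\le n$ with $\omega_\ell\ge\rho$, or $n+1$ if there is none. With $\kappa(\rho)=k_{\ell(\rho)}(x,y)$ we have

$$k(x,y)=\int_0^\infty\kappa(\rho)\,d\rho.$$

The kernel $k_\ell$ counts the pairs of positions at which the next $\ell$ characters agree, so it is nonincreasing in $\ell$. Hence $\kappa$ is nonincreasing and $\omega_\ell k_\ell(x,x)\le k(x,x)$. It follows that

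$$\rho\,\kappa(\rho)\le\rho\sqrt{k_{\ell(\rho)}(x,x)\,k_{\ell(\rho)}(y,y)}\le\sigma.\tag{1.6}$$

Let $\mathcal I(x)$ be the set of the $O(\log n)$ integers $i$ with $n^{-8}\omega_{|x|}\le2^i\le\omega_{|x|}$. Assume $|x|\le|y|$, and consider $i\notin\mathcal I(x)\cap\mathcal I(y)$. If $2^i>\omega_{|x|}$, then $\kappa$ vanishes on $[2^i,2^{i+1}]$. Otherwise $2^i\le\omega_{|x|}$ and $2^i<n^{-8}\omega_{|y|}$, so

$$2^i\le n^{-4}\sqrt{\omega_{|x|}\omega_{|y|}}\le n^{-4}\sigma.$$

Since $\kappa\le n^2$, these intervals together contribute at most $2n^{-2}\sigma$ to the integral.

Take $R$ independent seeds. For $r=1,\dots,R$ and $i\in\mathcal I(x)$, summarize $x$ by Theorem 1.7, using seed $r$ and length $\ell(2^i(1+r/R))$. Do the same for $y$. By (1.6), the summaries with seed $r$ estimate

$$\sum_{i\in\mathcal I(x)\cap\mathcal I(y)}2^i\,\kappa\big(2^i(1+r/R)\big)$$

at scale $\sigma$. The average over $r$ has variance $\tilde O(\sigma^2/R)$, and its mean is a Riemann sum. By monotonicity and (1.6), this sum errs by at most $2^i\kappa(2^i)/R\le\sigma/R$ on each interval.

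For a suitable $R=\tilde O(\varepsilon^{-2})$, Chebyshev's inequality gives error at most $\varepsilon\sigma$ with probability at least $3/4$. Take the median of $O(\log n)$ repetitions. ■

The announced length serves only to choose $\mathcal I(x)$. If the nonzero $\omega_j$ lie within a factor $n^{O(1)}$ of one another, we can use the union of all these sets, and no announcement is needed. This covers constant weights, exponential decay, bounded range and the spectrum kernel.

Processing $x$ twice gives $k(x,x)$ within a factor $1\pm\varepsilon$. We thus obtain the normalized kernel within $O(\varepsilon)$.

## 1.5 Prediction

Let $f=\sum_i\alpha_ik(x_i,\cdot)$ with real coefficients, and let $\|f\|^2=\sum_{i,j}\alpha_i\alpha_jk(x_i,x_j)$. Estimating each term separately would ignore the cancellation between support vectors. Lemma 1.6 allows an arbitrary vector on one side, so we can treat the expansion as a whole.

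**Theorem 1.9**
From $f$ one can prepare, offline, a random model consisting of $\tilde O(\varepsilon^{-2})$ bits and $\tilde O(\varepsilon^{-2})$ real scale factors, with the following property. For any fixed $x$, one pass with $\tilde O(\varepsilon^{-2})$ bits of working memory returns $f(x)$ with error at most $\varepsilon\|f\|\sqrt{k(x,x)}$, outside a negligible event.

**Proof** We first estimate $\langle v,\phi_\ell(x)\rangle$ for a unit vector $v$. Round its entries towards zero to multiples of $n^{-3}$. This changes the product by at most $n^{-2}\sqrt F$ and leaves at most $n^6$ nonzero entries. Include the corresponding strings and their prefixes among those whose fingerprints must not collide.

Split the rounded vector into $O(\log n)$ vectors $g'$. The nonzero entries of each satisfy $\theta'/2<g_s'^2\le\theta'$ for some power of two $\theta'\le1$. For every $g'$, every layer and every candidate $G$, put $2^a=\min(1/\theta,1/\theta')$ and $t=J-a$.

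Let $D=S\cap\operatorname{supp}g'$. If $D$ is empty, let $\hat g'=0$. Otherwise choose $s\in D$ uniformly, and let $\hat g'$ have the single nonzero entry $|D|g'_s$. Store its fingerprint and value. With $\mu'(s)=g_s'^2$ we have, for $s\in S$,

$$\mathbb E_S\,\hat g'_s=g'_s,\qquad\mathbb E_S\,\hat g_s'^2=|D|\,g_s'^2\le2\mu'(S).$$

Moreover $\sum_s\mu'(s)^2\le\theta'$ and $|U\cap\operatorname{supp}g'|\le\min(1/\theta,2/\theta')$. So Lemma 1.6 applies with $G'=1$. Choosing $G$ as in Theorem 1.7 and summing, we estimate the rounded product at scale $\sqrt F$.

Now put $v_s=\sqrt{w_{|s|}}\sum_i\alpha_i\mathtt{num}_s(x_i)$ for $1\le|s|\le n$, and let $v_\ell$ be the part of $v$ indexed by length $\ell$. Then $\|v\|\le\|f\|$ and

$$f(x)=\sum_\ell\sqrt{w_\ell}\,\langle v_\ell,\phi_\ell(x)\rangle.$$

The case $v=0$ is trivial, so rescale to $\|v\|=1$. Draw a length $\ell$ with probability $p_\ell=\|v_\ell\|^2$. Apply the construction above to $v_\ell/\|v_\ell\|$, and multiply the result by $\sqrt{w_\ell/p_\ell}$.

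By Cauchy–Schwarz, the mean differs from $f(x)$ by at most

$$n^{-2}\sum_\ell\sqrt{p_\ell w_\ell k_\ell(x,x)}\le n^{-2}\sqrt{k(x,x)}.$$

The second moment is $\tilde O(\sum_\ell w_\ell k_\ell(x,x))=\tilde O(k(x,x))$. A median of means over independent copies completes the proof. ■

In particular, suppose $f(x)$ lies more than $\gamma\|f\|\sqrt{k(x,x)}$ from the decision threshold. Then a model of size $\tilde O(\gamma^{-2})$ gives $x$ the same label as $f$ does, with high probability.

## 1.6 Lower Bounds

The factor $\varepsilon^{-2}$ in Theorem 1.8 is needed even for single characters. Indeed, $k_1(x,x)$ is the second frequency moment of $x$. Approximating it within $1\pm\varepsilon$ in one pass takes $\Omega(\varepsilon^{-2})$ bits once the length and the alphabet size are $\Omega(\varepsilon^{-2})$ (Woodruff, 2004).

Two natural strengthenings of our results are impossible. Both proofs use *augmented indexing*. Alice holds $u\in\{0,1\}^N$, and Bob holds $i$ and $u[i+1:N]$. For Bob to learn $u_i$ with probability $2/3$ from a single message, Alice must send $\Omega(N)$ bits, even with shared randomness (Miltersen et al., 1998).

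**Theorem 1.10**

1. Suppose that summaries of strings of length $5\ell$ over three letters decide, with probability $2/3$, whether $\phi_\ell(x)=\phi_\ell(y)$. Then computing them requires $\Omega(\ell)$ bits.
2. Consider the subtree kernel of Vishwanathan and Smola (2004), for trees with $O(n)$ nodes streamed as bracketed tags. For suitable weights depending only on subtree size, deciding with probability $2/3$ whether $k(\mathcal T,\mathcal T)=0$ requires $\Omega(n)$ bits.

**Proof** **Claim 1** Let $N=\ell-1$ and $z=u[i+1:N]\,0^{i-1}$, so that $|z|=\ell-2$. Consider

$$x=u\,0^{i-1}\,0\,\#^\ell\,1z\,\#^\ell,\qquad y=u\,0^{i-1}\,\#^\ell\,1z\,0\,\#^\ell,$$

both padded with $\#$ to length $5\ell$. Alice starts two runs on $u$ and sends their states. Bob knows the rest of both strings and completes the runs.

The prefix $u0^{i-1}$ ends in $u_iz$. If $u_i=1$, the windows of either string, apart from those added by the padding, are those of the four strings

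$$u0^{i-1},\qquad1z0\#^\ell,\qquad1z\#^\ell,\qquad\#^{\ell-1}1z.$$

The spectra are then equal.

If $u_i=0$, the only windows of $y$ consisting of $\ell-1$ bits followed by $\#$ are $0z\#$ and $z0\#$. Both have fewer ones than the window $1z\#$ of $x$. The spectra then differ, so Bob learns $u_i$.

**Claim 2** Use labels $\mathtt a<\mathtt b<\mathtt c$. Give weight $1$ to subtrees with exactly $2N+1$ nodes, and weight $0$ to all others.

Alice opens the root with `[b`. For $j=1,\dots,N$ she writes the block `[b[b` if $u_j=1$, and the block `[b[a]` if $u_j=0$. She sends the state and the number of open brackets. Bob appends a path of $2i$ nodes labeled `b` and closes every bracket except the root's. He then adds $2N-2i$ leaves `[c]` and closes the root. The result is the sorted tag of a tree with $4N+1$ nodes.

The first node of each block roots a subtree of even size. The second node of block $j$ is a leaf if $u_j=0$, and otherwise roots a subtree of size $2(N-j)+2i+1$. Bob's subtrees have at most $2N$ nodes. A subtree of size $2N+1$ therefore exists exactly when $u_i=1$, and it is then unique. Hence $k(\mathcal T,\mathcal T)=u_i$. The bracket count costs only $O(\log N)$ bits. ■

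Claim 1 rules out any multiplicative approximation of $\|\phi_\ell(x)-\phi_\ell(y)\|$ in $o(\ell)$ bits. The usual linear sketches and hashed feature vectors separate distinct spectra with constant probability. So they cannot be computed in $o(\ell)$ bits either, although their output is short.

## 1.7 Conclusion

Every substring kernel with nonnegative length dependent weights can be estimated in one pass with $\tilde O(\varepsilon^{-2})$ bits, and so can every classifier built from it. Linear sketches cannot achieve this. Nor does the result extend to all size dependent subtree kernels, although the conversion of trees to strings preserves the running time of exact algorithms.

We have not tried to reduce the logarithmic factors. They are large, and we report no experiments. It remains open how small they can be made, and for which weights kernel distances can be estimated with relative error in polylogarithmic memory.

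## References

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

R. Becker, M. Canton, D. Cenzato, S.-H. Kim, B. Kodric, and N. Prezza. Sketching and streaming for dictionary compression. In *Data Compression Conference*, 2024. arXiv:2310.17980.

D. Belazzougui and F. Cunial. A framework for space-efficient string kernels. In *CPM*, 2015. arXiv:1502.06370.

D. Breslauer and Z. Galil. Real-time streaming string-matching. *ACM Transactions on Algorithms*, 10(4):22, 2014.

R. Clifford, A. Fontaine, E. Porat, B. Sach, and T. Starikovskaya. Dictionary matching in a stream. In *ESA*, 2015. arXiv:1504.06242.

M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Sampling methods for inner product sketching. *Proceedings of the VLDB Endowment*, 2024. arXiv:2309.16157.

M. Draief, K. Kutzkov, K. Scaman, and M. Vojnovic. KONG: Kernels for ordered-neighborhood graphs. In *NeurIPS*, 2018. arXiv:1805.10014.

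N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

R. Jayaram, D. P. Woodruff, and S. Zhou. Streaming algorithms with few state changes. In *PODS*, 2024. arXiv:2406.06821.

R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31(2):249–260, 1987.

D. Kempa and T. Kociumaka. String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. In *STOC*, 2019.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1):37–49, 1998.

B. Porat and E. Porat. Exact and approximate pattern matching in the streaming model. In *FOCS*, pages 315–323, 2009.

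Q. Shi, J. Petterson, G. Dror, J. Langford, A. Smola, A. Strehl, and S. V. N. Vishwanathan. Hash kernels. In *AISTATS*, 2009.

N. Sivadasan, R. Srinivasan, and K. Goyal. Kmerlight: Fast and accurate k-mer abundance estimation. arXiv:1609.05626, 2016.

C. H. Teo and S. V. N. Vishwanathan. Fast and space efficient string kernels using suffix arrays. In *ICML*, 2006.

S. V. N. Vishwanathan and A. J. Smola. Fast kernels for string and tree matching. In B. Schölkopf, K. Tsuda, and J.-P. Vert, editors, *Kernel Methods in Computational Biology*. MIT Press, 2004.

D. Woodruff. Optimal space lower bounds for all frequency moments. In *SODA*, 2004.
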